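# CIR bridges with misspecified drift and noise intensity: exact well-posedness threshold and worst-case models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yoshioka bounded the expected total count of a scalar Cox–Ingersoll–Ross (CIR) bridge under entropy-penalized drift distortions, assuming a known noise intensity and small ambiguity aversion. We solve this problem when the reversion and noise intensity are also unknown and range over prescribed compact convex sets. We treat finite systems of bridges with positive sources and nonnegative linear coupling and memory. The upper bound is finite if and only if the ambiguity aversion is strictly below the minimum of a deterministic action. Throughout this range, a bridge with deterministic coefficients attains the bound. We also solve the entropy-constrained problems for every uncertainty size. For one bridge without coupling or memory, with the standard clock and constant parameter intervals, the solution is explicit. If the reversion interval is nondegenerate, the threshold is strictly below that of every constant-parameter model in the intervals.

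***Statements & declarations***

**Data availability:** No new data were used. The fitted parameters in Section 4 are quoted from [1].

**Use of generative AI:** This paper was written by an AI system.

## 1. Introduction

### 1.1 Background

The CIR bridge is the stochastic differential equation (SDE)

$$\mathrm dX_t=\Big(a_t-\frac{r_t}{1-t}X_t\Big)\mathrm dt+\sigma_t\sqrt{\frac{r_t}{1-t}X_t}\,\mathrm dB_t,\qquad X_0=X_1=0. \tag{1}$$

It was introduced to describe counts of migrating fish [2], and it has since been extended to mean-field coefficients [3] and random end times [4].

Following Hansen and Sargent [5], Yoshioka [1] maximized the expected total count minus $1/\psi$ times the relative entropy of a drift distortion. Proposition 1 in [1] gives the value and a maximizer through a Riccati equation, provided that $r$ is constant and $\psi\max_t\sigma_t^2<r/2$. For the fitted model this requires $\psi<0.68$, whereas the computations there diverge only near $15.8$.

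The closest later result is Lemma 1 in Yoshioka [6]. For (1) with known coefficients and constant $r$, it states that $\mathbb E[\exp(\lambda\int_0^1X_t\mathrm dt)]$ is finite for $\lambda<\lambda^*$ and infinite for $\lambda>\lambda^*$, where $\lambda^*$ comes from a singular Sturm–Liouville problem. Relative entropy and exponential moments are dual [7], so we regard the existence of a threshold in that case as known. The Sturm–Liouville method for such functionals goes back to Pitman and Yor [8]. Riccati equations also characterize exponential moments of time-homogeneous affine processes [9] and give transform formulas for affine Volterra processes [10,11].

These results use a single reference probability. Models with different noise intensities generally have mutually singular laws, so one reference no longer suffices. This is the limitation stated in Section 1.2 of [1], whose conclusion also asks about multidimensional and non-Markovian bridges. Affine processes with uncertain parameters were developed by Fadina, Neufeld and Schmidt [12] and extended in [13,14]. We borrow their idea of letting the parameters move adaptively within a set. We know of no exact well-posedness criterion that combines such uncertainty with an entropy penalty and exploding coefficients.

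### 1.2 Aim and contribution

Our aim is a necessary and sufficient version of Proposition 1 in [1] that allows for an uncertain noise intensity, several components, and memory. We assume positive sources, nonnegative linear interactions with continuous kernels, and compact convex parameter sets (**Assumption 1**). No Feller condition is needed.

- **Proposition 1**, the main result, gives a variational formula for the threshold $\psi_c$. It finds the value and characterizes all maximizers for $\psi<\psi_c$. The value at time 0 is infinite for $\psi\ge\psi_c$, including the critical point.
- **Proposition 2** solves the entropy-constrained problems for every uncertainty size. Remark 3 in [1] treats them formally, under an invertibility assumption.
- **Proposition 3** shows, for (1) with known coefficients, that the maximizer violates the Novikov condition strictly before $\psi_c$. Hence the verification used in [1] cannot cover the whole range.
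- **Proposition 4** gives closed forms for (1) when $r$ and $\sigma$ lie in fixed intervals. If the interval for $r$ is nondegenerate, the upper bound can be infinite even though it is finite for each constant parameter pair.

### 1.3 Structure of this paper

**Section 2** defines the models, and **Section 3** states the optimization problems and results. **Section 4** revisits the fish count example, and **Section 5** concludes. All proofs are in the **Appendix**.

## 2. Diffusion bridge and its misspecification

### 2.1 Formulation

The state $X$ takes values in $\mathbb R^d_+$; its components may represent counts at $d$ stations. Products, square roots, and inequalities of vectors are componentwise. We write $|\cdot|$ for the $\ell^1$ norm, $\|\cdot\|$ for the Euclidean norm, and $\langle\cdot,\cdot\rangle$ for the inner product. Coupling and memory enter through the following operator and its adjoint:

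$$(\mathcal Ky)_t=M_ty_t+\int_0^tK(t,s)y_s\,\mathrm ds,\qquad(\mathcal K^*y)_t=M_t^\top y_t+\int_t^1K(s,t)^\top y_s\,\mathrm ds. \tag{2}$$

The following assumption is in force throughout.

***Assumption 1.*** *For $i=1,\dots,d$:*

1. *The source $a^i$ is continuous and positive on $[0,1]$. The counting weight $w^i$ is continuous, positive, and integrable on $[0,1)$.*
2. *The clock $h^i$ is continuous and positive on $[0,1)$, and $\int_0^1h^i_t\,\mathrm dt=\infty$.*
3. *The matrices $M_t$ and $K(t,s)$ have nonnegative entries and are continuous for $0\le s\le t\le1$.*
4. *The set $\Theta^i_t\subset(0,\infty)^2$ is nonempty, compact, convex, and Hausdorff-continuous in $t\in[0,1]$.*

A point $(r,c)\in\Theta^i_t$ consists of a reversion $r$ and a noise intensity $c=r\sigma^2$. Interval uncertainty in $r$ and $\sigma$ gives the convex set

$$\Theta=\{(r,c):\ \underline r\le r\le\bar r,\ \ \underline\sigma^2r\le c\le\bar\sigma^2r\}. \tag{3}$$

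The *scalar case* means $d=1$, $\mathcal K=0$, $w=1$, and $h_t=1/(1-t)$. The setting of [1] is the scalar case in which each $\Theta_t$ is a single point.

### 2.2 Modeling uncertainties

Fix $t\in[0,1)$ and $x\in\mathbb R^d_+$. A *model* $\mathbb Q$ is a filtered probability space carrying a $d$-dimensional Brownian motion $W$, progressively measurable processes $u$ and $(r^i_s,c^i_s)\in\Theta^i_s$, and a continuous adapted nonnegative solution of

$$\mathrm dX_s=\big(a_s+(\mathcal KX)_s-h_sr_sX_s+u_s\sqrt{h_sc_sX_s}\big)\mathrm ds+\sqrt{h_sc_sX_s}\,\mathrm dW_s,\quad t\le s<1, \tag{4}$$

with $X_t=x$. In the memory term, $X_s=0$ for $s<t$. The expected count and the entropy cost are

$$F(\mathbb Q)=\mathbb E_{\mathbb Q}\int_t^1\langle w_s,X_s\rangle\,\mathrm ds,\qquad R(\mathbb Q)=\frac12\mathbb E_{\mathbb Q}\int_t^1\|u_s\|^2\mathrm ds. \tag{5}$$

A model is *admissible* if $R(\mathbb Q)<\infty$. Its parameters may depend on the whole past, so it need not be affine or Markovian. **Lemma 1** shows that every admissible model is pinned at $X_1=0$.

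Suppose that $(r,c)$ is deterministic and $u=\gamma\sqrt{hcX}$ with $\gamma$ bounded and deterministic. On compact subintervals of $[t,1)$, the drift is then Lipschitz in the path, and the diffusion is diagonal and $1/2$-Hölder. Weak existence [15] and the Yamada–Watanabe argument [16] give a unique strong solution. It is nonnegative because the drift points inward and the noise of a component vanishes at zero.

A *benchmark* $\mathbb P$ is such a model with $u=0$, and we denote its Brownian motion by $B$. Whenever

$$Z_s=\exp\Big(\int_t^s\langle u_v,\mathrm dB_v\rangle-\frac12\int_t^s\|u_v\|^2\mathrm dv\Big)$$

is a positive martingale on $[t,1]$, Girsanov's theorem makes $\mathbb Q(u)=Z_1\cdot\mathbb P$ a model. If it is admissible, $R$ is its relative entropy with respect to $\mathbb P$. We call an admissible $\mathbb Q(u)$ a *Novikov model* if, as required in [1],

$$\mathbb E_{\mathbb P}\Big[\exp\Big(\frac12\int_t^1\|u_s\|^2\mathrm ds\Big)\Big]<\infty. \tag{6}$$

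## 3. Upper and lower bounding models

### 3.1 Overview

We bound $F$ over all admissible models. The parameters move freely within their sets. Drift distortions are either penalized, with ambiguity aversion $\psi>0$, or limited by an uncertainty size $\kappa>0$. The constrained problems start from $(t,x)=(0,0)$.

### 3.2 Lower-bounding case

The penalized and constrained lower bounds are

$$G_\psi(t,x)=\inf_{\mathbb Q}\Big\{F(\mathbb Q)+\frac{R(\mathbb Q)}{\psi}\Big\},\qquad\underline F(\kappa)=\inf_{R(\mathbb Q)\le\kappa}F(\mathbb Q). \tag{7}$$

### 3.3 Upper-bounding case

The corresponding upper bounds are

$$H_\psi(t,x)=\sup_{\mathbb Q}\Big\{F(\mathbb Q)-\frac{R(\mathbb Q)}{\psi}\Big\},\qquad\overline F(\kappa)=\sup_{R(\mathbb Q)\le\kappa}F(\mathbb Q). \tag{8}$$

### 3.4 Mathematical analysis

For $m\in\mathbb R^d_+$ and $v\in\mathbb R^d$, set

$$L(t,m,v)=\sum_{i=1}^d\min_{(r,c)\in\Theta^i_t}\frac{(v^i+h^i_trm^i)^2}{2h^i_tcm^i}, \tag{9}$$

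where $0/0=0$ and $y/0=\infty$ for $y>0$. This is a Lagrangian of Freidlin–Wentzell type [17], minimized over the parameters. Let $\mathcal M$ be the set of bounded, locally absolutely continuous $m:[0,1)\to\mathbb R^d_+$ with $m_0=0$ and $\int_0^1\langle w,m\rangle\,\mathrm dt=1$. Define

$$\psi_c=\inf_{m\in\mathcal M}\int_0^1L\big(t,m_t,\dot m_t-(\mathcal Km)_t\big)\,\mathrm dt. \tag{10}$$

The Riccati equation of [1] is replaced by

$$-\dot A^i_t=w^i_t+(\mathcal K^*A)^i_t+h^i_t\max_{(r,c)\in\Theta^i_t}\Big\{-rA^i_t+\frac\psi2c\,(A^i_t)^2\Big\},\qquad A_1=0. \tag{11}$$

A solution is *global* if it is continuous on $[0,1]$ and continuously differentiable on $[0,1)$.

***Proposition 1***

*Under Assumption 1, the infimum (10) is attained, $0<\psi_c<\infty$, and the following hold.*

*(a) If $\psi\ge\psi_c$, then (11) has no global solution, and $H_\psi(0,x)=\infty$ for every $x\in\mathbb R^d_+$.*

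*(b) If $0<\psi<\psi_c$, then (11) has a unique global solution, and*

$$H_\psi(t,x)=\langle A_t,x\rangle+\int_t^1\langle a_s,A_s\rangle\,\mathrm ds. \tag{12}$$

*An admissible model is optimal if and only if, $\mathrm ds\otimes\mathbb Q$-almost everywhere,*

$$u_s=\psi A_s\sqrt{h_sc_sX_s} \tag{13}$$

*and $(r^i_s,c^i_s)$ attains the maximum in (11) whenever $X^i_s>0$.*

*(c) For $0<\psi<\psi_c$, take any deterministic Borel maximizer $(r^*,c^*)$ in (11), its benchmark $\mathbb P$, and the control $u^*$ given by (13). Then $\mathbb Q(u^*)$ is well defined, equivalent to $\mathbb P$, admissible, and optimal. Under it, $X_1=0$ and*

$$\mathrm dX_s=\big(a_s+(\mathcal KX)_s-h_s(r^*_s-\psi c^*_sA_s)X_s\big)\mathrm ds+\sqrt{h_sc^*_sX_s}\,\mathrm dW_s. \tag{14}$$

*(d) Statement (a) and formula (12) remain true if the supremum in (8) is restricted to Novikov models.*

*(e) For $G_\psi$, statements (b) and (c) hold for every $\psi>0$, with $\psi$ replaced by $-\psi$ in (11), (13), and (14), and the maximum replaced by the minimum.*

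***Remark 1.*** In the scalar case with known coefficients, (11)–(14) reduce to the formulas of [1], now with time-dependent $r$ and on the largest possible range of $\psi$. The substitution $m=y^2$ then turns (10) into a Rayleigh quotient, in line with [6].

The same bridges solve the constrained problems.

***Proposition 2***

*Under Assumption 1, for every $\kappa>0$,*

$$\overline F(\kappa)=\min_{0<\psi<\psi_c}\Big\{H_\psi(0,0)+\frac\kappa\psi\Big\},\qquad\underline F(\kappa)=\max_{\psi>0}\Big\{G_\psi(0,0)-\frac\kappa\psi\Big\}. \tag{15}$$

*Each bound is attained by a bridge from Proposition 1(c) or (e) with $R=\kappa$. Moreover, $\overline F(\kappa)/\kappa\to1/\psi_c$ as $\kappa\to\infty$.*

By Proposition 1(d), the Novikov condition does not change the value. It does affect attainment.

***Proposition 3***

*Consider the scalar case with $\Theta_t=\{(r_t,r_t\sigma_t^2)\}$. There is a number $\psi_N\in(0,\psi_c)$ such that, for every $x\ge0$, a Novikov model attains $H_\psi(0,x)$ if and only if $\psi<\psi_N$.*

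For the last result, let $J_\nu$ and $Y_\nu$ be the Bessel functions, and let $j_\nu$ be the first positive zero of $J_\nu$. Set

$$\xi_s=j_{\underline r-1}\sqrt{\bar r/\underline r},\qquad\mathcal C_\nu(\xi)=J_\nu(\xi)Y_{\bar r-1}(\xi_s)-Y_\nu(\xi)J_{\bar r-1}(\xi_s), \tag{16}$$

and let $\xi_c$ be the first zero of $\mathcal C_{\bar r}$ greater than $\xi_s$.

***Proposition 4***

*Consider the scalar case with the set (3) and constant positive bounds. Then*

$$\psi_c=\frac{\xi_c^2}{2\bar r\bar\sigma^2}>\psi_s:=\frac{j_{\underline r-1}^2}{2\underline r\bar\sigma^2}. \tag{17}$$

*For $\psi<\psi_c$, the worst case has $\sigma=\bar\sigma$. Its reversion is $r^*_t=\underline r$ when $\psi(1-t)\le\psi_s$, and $r^*_t=\bar r$ otherwise. With $\xi=\sqrt{2r^*_t\bar\sigma^2\psi(1-t)}$ and $t<1$,*

$$A_t=\frac{\xi}{r^*_t\bar\sigma^2\psi}\times\begin{cases}J_{\underline r+1}(\xi)/J_{\underline r}(\xi),&\psi(1-t)\le\psi_s,\\ \mathcal C_{\bar r+1}(\xi)/\mathcal C_{\bar r}(\xi),&\psi(1-t)>\psi_s.\end{cases} \tag{18}$$

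*For known constants $(r,\sigma)$, the threshold is $j_r^2/(2r\sigma^2)$. If $\underline r<\bar r$, then $\psi_c$ is strictly smaller than the minimum of this quantity over $[\underline r,\bar r]\times[\underline\sigma,\bar\sigma]$.*

***Remark 2.*** Switching between extreme parameters is familiar from uncertain volatility models [18]. Here it occurs at a deterministic time. A larger $r$ strengthens the reversion, but it also increases the noise and so makes drift distortions cheaper. The second effect dominates exactly when $\bar\sigma^2\psi A_t>2$.

## 4. Application

### 4.1 Target model

We use the values $r=0.7100$ and $\sigma=0.7252$ reported in [1] for *Plecoglossus altivelis* in the Nagara River. The threshold does not depend on the source $a$. We also consider the interval $r\in[1/2,3/2]$, which is illustrative and is not a statistical confidence interval. For it, $\xi_s=\sqrt3\pi/2$, and $\xi_c\approx4.0494$ solves $\tan(\xi-\xi_s)=\xi$.

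### 4.2 Results and discussion

**Table 1** lists rounded values from Proposition 4. The value $15.81$ agrees with the divergence observed in [1].

**Table 1.** Upper limits on $\psi$ for $\sigma=0.7252$.

| Information on $r$ | Criterion | Limit |
|---|---|---|
| $r=0.71$ | Sufficient condition of [1] | 0.68 |
| $r=0.71$ | Exact | 15.81 |
| $r=0.5$ | Exact | 18.77 |
| $r=1.5$ | Exact | 12.80 |
| Adapted $r_t\in[0.5,1.5]$ | Exact | 10.39 |

Testing only the two endpoint models would suggest that $\psi=12$ gives a finite bound, but the bound is infinite. Switching starts at $\psi_s\approx4.69$. For $\psi=10$, the worst case uses $r=1.5$ until $t\approx0.53$ and $r=0.5$ afterward.

## 5. Conclusion

For linearly and nonnegatively coupled CIR bridges, one deterministic minimization decides whether the entropy-penalized upper bound is finite. This holds with uncertain reversion, uncertain noise intensity, and memory. Below the threshold, a worst-case model with deterministic coefficients always exists. We have not treated generalized divergences, jumps, singular memory kernels, or interactions of negative sign.

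## Appendix

Let $\delta>0$ be the minimum of $r/c$ over all the sets $\Theta^i_t$. Fix $\ell\ge0$ such that, for all $s$ and $y$,

$$\int_0^s|\mathcal Ky|\le\ell\int_0^s|y|,\qquad\int_s^1|\mathcal K^*y|\le\ell\int_s^1|y|. \tag{19}$$

Set

$$f^i(t,p)=\max_{(r,c)\in\Theta^i_t}\Big\{-rp+\frac c2p^2\Big\},\qquad f(t,\alpha)=\big(f^i(t,\alpha^i)\big)_i. \tag{20}$$

Each $f^i$ is continuous, and locally Lipschitz in $p$ uniformly in $t$. It vanishes at $p=0$ and is nonincreasing on $(-\infty,\delta]$. The letter $C$ denotes constants that may change between occurrences.

***Lemma 1***

*There is a constant $C$ such that every admissible model satisfies*

$$\sup_{s<1}\mathbb E_{\mathbb Q}|X_s|+\mathbb E_{\mathbb Q}\int_t^1|hX|\,\mathrm ds\le C\big(1+|x|+R(\mathbb Q)\big). \tag{21}$$

*The stochastic integral in (4) is a square-integrable martingale, and $X_s\to0$ almost surely as $s\to1$.*

***Proof of Lemma 1***

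Componentwise, $|u^i|\sqrt{h^ic^iX^i}\le\frac12h^ir^iX^i+(u^i)^2/(2\delta)$. Let $\rho$ be the first time at which $|X|\ge n$. Summing (4) over the components gives, for $s<1$,

$$\mathbb E|X_{s\wedge\rho}|+\frac12\mathbb E\int_t^{s\wedge\rho}|hrX|\le|x|+\int_0^1|a|+\frac R\delta+\ell\int_t^s\mathbb E|X_{v\wedge\rho}|\,\mathrm dv.$$

Gronwall's inequality and Fatou's lemma yield (21). Hence the martingale part is bounded in $L^2$ and the drift is absolutely integrable, so $X$ has a limit at time 1. This limit is zero because $\int h^iX^i<\infty$ and $\int h^i=\infty$. □

A *forcing* is a continuous integrable function $g:[0,1)\to\mathbb R^d$ that is identically zero, or everywhere positive in all components, or everywhere negative in all components. Consider

$$-\dot\alpha=g+\mathcal K^*\alpha+hf(t,\alpha),\qquad\alpha_1=0. \tag{22}$$

Solutions are required to be continuous at time 1. We write $\alpha^\lambda$ for the solution with $g=\lambda w$.

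***Lemma 2***

*(a) Equation (22) has a unique maximal solution. It has the strict sign of $g$ for $t<1$, and it is global if it is bounded. If $e^\ell\int_T^1|g|<\delta$, or if $g<0$ and $T=0$, then it exists on $[T,1]$ and satisfies*

$$|\alpha_t|\le e^\ell\int_t^1|g|,\qquad T\le t\le1. \tag{23}$$

*(b) If $g$ has a global solution $\alpha$ and $0<\tilde g\le g$, then $\tilde g$ has a global solution $\tilde\alpha\le\alpha$.*

*(c) If $g$ has a global solution, then so does every forcing $\tilde g$ sufficiently close to it in $L^1$, and $\|\tilde\alpha-\alpha\|_\infty\le C\|\tilde g-g\|_{L^1}$.*

*(d) There is $\psi^*\in(0,\infty]$ such that $\alpha^\lambda$ is global exactly when $\lambda<\psi^*$. If $\psi^*<\infty$, then $\int_0^T|\alpha^\psi|\to\infty$ as $\psi\uparrow\psi^*$, for some $T<1$.*

***Proof of Lemma 2***

***Step 1. Comparison.*** Let $y$ and $z$ be locally absolutely continuous solutions on $[t_0,1]$ with integrable inhomogeneous terms $g_y$ and $g_z$. Suppose that both are bounded by $N$, and that their components are at most $\delta$ on $[T,1]$. Such $N$ and $T<1$ exist by continuity.

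Put $e=(y-z)^+$. Where $y^i>z^i$, the term $h^i(f^i(t,y^i)-f^i(t,z^i))$ is nonpositive for $t\ge T$ and at most $Ce^i$ for $t<T$. Since $\mathcal K^*$ preserves order,

$$-\dot e\le(g_y-g_z)^++\mathcal K^*e+Ce\quad\text{almost everywhere}.$$

By (19) and Gronwall's inequality,

$$|(y_t-z_t)^+|\le C(N,T)\int_t^1|(g_y-g_z)^+|. \tag{24}$$

In particular, solutions are unique.

***Step 2. Existence.*** The case $g=0$ is trivial. Otherwise, replace $g$ by $g\mathbf 1_{[0,1-1/n]}$, set $\alpha_n=0$ on $[1-1/n,1]$, and solve backward. This is a locally Lipschitz problem.

Suppose that $g>0$. If a solution is nonnegative on $[t,1]$ and its $i$th component vanishes at a time $t$ where the forcing acts, then $-\dot\alpha^i_t\ge g^i_t>0$. Thus, backward in time, each component becomes positive and cannot return to zero. The case $g<0$ is symmetric.

We have $f^i\le0$ on $[0,\delta]$ and $f^i\ge0$ on $(-\infty,0]$. Therefore

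$$|\alpha_{n,t}|\le\int_t^1|g|+\ell\int_t^1|\alpha_n|$$

always holds if $g<0$, and holds as long as $|\alpha_n|\le\delta$ if $g>0$. Gronwall's inequality gives existence on $[T,1]$ and (23) for $\alpha_n$.

By (24), the $\alpha_n$ converge uniformly on $[T,1]$, and the limit solves (22). Ordinary continuation extends it backward as long as it is bounded. The sign argument applies to it as well. This proves (a).

***Step 3. Dependence on the forcing.*** In (b), estimate (24) gives $0\le\tilde\alpha\le\alpha$ wherever $\tilde\alpha$ exists, so $\tilde\alpha$ is global.

For (c), choose $T$ with $e^\ell\int_T^1|g|<\delta$. This inequality persists for nearby $\tilde g$. Apply (24) in both directions with $N=\sup_t|\alpha_t|+1$. If $\|\tilde g-g\|_{L^1}$ is small, then $|\tilde\alpha|$ cannot reach $N$, and (c) follows.

***Step 4. The critical value.*** Parts (a)–(c) give the first claim of (d). Let $\psi^*<\infty$, and choose $T\in(0,1)$ with $\psi^*e^\ell\int_T^1|w|<\delta$. The integral $\int_0^T|\alpha^\psi|$ increases with $\psi>0$. Suppose that it stays bounded as $\psi\uparrow\psi^*$.

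The memory term is then bounded, so $-\frac{\mathrm d}{\mathrm dt}|\alpha^\psi|\le C(1+|\alpha^\psi|)^2$ on $[0,T]$. Hence

$$\ln(1+|\alpha^\psi_t|)\le\ln(1+\delta)+C\int_0^T(1+|\alpha^\psi|),$$

and the solutions are uniformly bounded. By (24), they converge uniformly to a global solution for $\lambda=\psi^*$. This is a contradiction. □

***Proof of Proposition 1***

Put $\lambda=\psi$ for the upper bound and $\lambda=-\psi$ for the lower bound. Both problems amount to maximizing $\lambda F-R$. The substitution $\alpha=\lambda A$ turns the corresponding version of (11) into (22) with $g=\lambda w$. Steps 1 and 2 concern $\lambda<\psi^*$, and Steps 3 and 4 show that $\psi^*=\psi_c$.

***Step 1. An identity for all admissible models.*** Apply the product rule to $\langle\alpha_s,X_s\rangle$ on $[t,T]$, take expectations, and let $T\to1$. By Lemma 1, all terms are integrable, the martingale has mean zero, and $\mathbb E\langle\alpha_T,X_T\rangle\to0$. Fubini's theorem gives $\int_t^1\langle\alpha,\mathcal KX\rangle=\int_t^1\langle\mathcal K^*\alpha,X\rangle$, so the interaction terms cancel. Completing the square in $u$, we obtain

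$$\begin{aligned}\lambda F-R={}&\langle\alpha_t,x\rangle+\int_t^1\langle a,\alpha\rangle-\frac12\mathbb E\int_t^1\big\|u-\alpha\sqrt{hcX}\big\|^2\\&-\mathbb E\int_t^1\Big\langle hX,\ f(s,\alpha)+r\alpha-\frac12c\alpha^2\Big\rangle.\end{aligned} \tag{25}$$

Both expectations are nonnegative. They vanish exactly under the conditions in (b).

***Step 2. Attainment.*** A Borel maximizer $(r^*,c^*)$ exists by the measurable maximum theorem [19]. Let $\mathbb P$ be its benchmark and $u^*=\alpha\sqrt{hc^*X}$. By Lemma 1, $\int_t^1\|u^*\|^2<\infty$ almost surely, so $Z_1>0$.

We use the standard method of localizing and bounding the entropy. Set

$$\tau_n=1\wedge\inf\Big\{s:\int_t^s\|u^*\|^2\ge n\Big\},\qquad\mathbb Q_n=\mathbb Q(u^*\mathbf 1_{[t,\tau_n]}).$$

Each $\mathbb Q_n$ is a Novikov model, with added drift $hc^*\alpha X\mathbf 1_{[t,\tau_n]}$. Since $\alpha_s\to0$ as $s\to1$, the components of $h(c^*\alpha^+-r^*/2)$ are bounded above on $[0,1)$. Thus

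$$\mathbb E_{\mathbb Q_n}|X_s|+\frac12\mathbb E_{\mathbb Q_n}\int_t^s|hr^*X|\le|x|+\int_0^1|a|+C\int_t^s\mathbb E_{\mathbb Q_n}|X_v|\,\mathrm dv,$$

with $C$ independent of $n$. Gronwall's inequality bounds $\mathbb E_{\mathbb Q_n}\int_t^1|hX|$ uniformly in $n$. It therefore also bounds $R(\mathbb Q_n)=\mathbb E_{\mathbb P}[Z_{\tau_n}\ln Z_{\tau_n}]$.

Consequently, the $Z_{\tau_n}$ are uniformly integrable and $\mathbb E_{\mathbb P}Z_1=1$. The measure $\mathbb Q(u^*)$ is equivalent to $\mathbb P$ and agrees with $\mathbb Q_n$ up to $\tau_n$. By monotone convergence, $R(\mathbb Q(u^*))=\lim R(\mathbb Q_n)<\infty$. Girsanov's theorem gives (14), and (25) gives optimality.

Fatou's lemma gives $\liminf F(\mathbb Q_n)\ge F(\mathbb Q(u^*))$, so Novikov models approach the value (12). We also note that the mean $\mu_s=\mathbb E_{\mathbb Q(u^*)}X_s$ satisfies

$$\dot\mu=a+\mathcal K\mu-h(r^*-c^*\alpha)\mu,\qquad R=\frac12\int_t^1|hc^*\alpha^2\mu|. \tag{26}$$

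***Step 3. The inequalities $\psi^*\le\psi_c<\infty$.*** Each quotient in (9) equals

$$\sup_{p\in\mathbb R}\Big\{p(v^i+h^irm^i)-\frac12h^icm^ip^2\Big\}.$$

The expression in braces is concave in $p$ and affine in $(r,c)$, which ranges over a compact convex set. The minimax theorem [20] gives

$$L(t,m,v)=\sup_{p\in\mathbb R^d}\big\{\langle p,v\rangle-\langle h_tf(t,p),m\rangle\big\}. \tag{27}$$

Let $0<\psi<\psi^*$ and $m\in\mathcal M$. Choosing $p=\alpha^\psi_t$ and using (22), we find

$$L(t,m,\dot m-\mathcal Km)\ge\frac{\mathrm d}{\mathrm dt}\langle\alpha,m\rangle+\psi\langle w,m\rangle+\langle\mathcal K^*\alpha,m\rangle-\langle\alpha,\mathcal Km\rangle.$$

The integral of the right side over $[0,T]$ tends to $\psi$ as $T\to1$. Hence $\psi^*\le\psi_c$.

To see that $\psi_c<\infty$, take $m^i_t=t^2$ on $[0,1/2]$, where the integrand of (10) is then bounded. Continue $m$ by $\dot m=\mathcal Km-hrm$ for any Borel parameter selection. This continuation is nonnegative and bounded, and its action is zero. Rescaling gives an element of $\mathcal M$ with finite action.

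***Step 4. The inequality $\psi_c\le\psi^*$.*** Let $\psi_n\uparrow\psi^*$, and take optimal models from Step 2 starting at $(0,0)$. Denote their data by $\alpha_n,r_n,c_n,\mu_n,F_n,R_n$. By Lemma 2(d) and the positivity of $a$,

$$\psi_nF_n-R_n=\int_0^1\langle a,\alpha_n\rangle\to\infty. \tag{28}$$

Thus $F_n\to\infty$ and $R_n\le\psi^*F_n$. By Lemma 1, the functions $m_n=\mu_n/F_n$ are uniformly bounded. Equation (26) gives

$$\dot m_n=\frac a{F_n}+\mathcal Km_n+v_n,\qquad v_n=-hr_nm_n+hc_n\alpha_nm_n,$$

and

$$\int_0^1L(t,m_n,v_n)\le\frac12\int_0^1|hc_n\alpha_n^2m_n|=\frac{R_n}{F_n}\le\psi^*. \tag{29}$$

For each $T<1$, the functions $hc_nm_n$ are uniformly bounded on $[0,T]$. The second integral in (29) therefore bounds $v_n$ and $\dot m_n$ in $L^2(0,T)$. Along a subsequence, $m_n\to m$ locally uniformly, and $v_n\to\dot m-\mathcal Km$ weakly in each $L^2(0,T)$. Dominated convergence gives $m\in\mathcal M$.

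By (27), $L$ is nonnegative, convex, and lower semicontinuous in $(m,v)$. Its integral over $[0,T]$ is thus weakly lower semicontinuous, by Fatou's and Mazur's lemmas. Letting $n\to\infty$ and then $T\to1$ shows that the action of $m$ is at most $\psi^*$. Hence $\psi_c=\psi^*$, and $m$ attains (10).

***Step 5. Conclusion.*** Steps 1 and 2 now prove (b), (c), and (e). If $\psi\ge\psi_c$, Lemma 2(d) excludes a global solution, and (28) gives

$$H_\psi(0,x)\ge H_{\psi_n}(0,x)\ge\frac1{\psi_n}\int_0^1\langle a,\alpha_n\rangle\to\infty.$$

By Step 2, the same inequalities hold for the supremum over Novikov models. This proves (a) and (d). □

***Proof of Proposition 2***

For $\lambda<\psi_c$, let $\Lambda(\lambda)=\sup(\lambda F-R)=\int_0^1\langle a,\alpha^\lambda\rangle$. This function is continuous, and $\Lambda(0)=0$. For $\varepsilon=\pm1$, set

$$k(\psi)=\frac{\Lambda(\varepsilon\psi)+\kappa}{\psi}=\sup_{\mathbb Q}\Big\{\varepsilon F-\frac{R-\kappa}{\psi}\Big\}.$$

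Every model with $R\le\kappa$ satisfies $\varepsilon F\le\inf k$. To prove (15) and attainment, it therefore suffices to find an optimal bridge with $R=\kappa$.

***Step 1. The function $k$ has a minimizer.*** We have $k\to\infty$ as $\psi\to0$. If $\varepsilon=1$, then (28) gives $k\to\infty$ as $\psi\uparrow\psi_c$.

Let $\varepsilon=-1$ and $\beta=-\alpha^{-\psi}\ge0$. Then $|\beta|\le C\psi$ by (23), and

$$-\dot\beta=\psi w+\mathcal K^*\beta-hf(t,-\beta),\qquad C^{-1}\beta^2\le f(t,-\beta)\le C(\beta+\beta^2).$$

Integration gives $\int_0^T\|\beta\|^2=O(\psi)$ for each $T<1$. Together with $|\beta|\le C\psi$, this shows that $k(\psi)\to0$ as $\psi\to\infty$.

Given $N>0$, for large $\psi$ we have $-\dot\beta^i\ge4N$ on $[0,1/2]$ wherever $\beta^i\le N$. Hence $\beta^i\ge N$ on $[0,1/4]$, and so $\Lambda(-\psi)\to-\infty$. Thus $k$ is negative somewhere. In both cases, $k$ has a minimizer $\psi_0$.

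***Step 2. Compactness of optimal bridges.*** Let $S(\lambda)$ be the set of deterministic selections $\theta=(r,c)$ that attain $f(t,\alpha^\lambda_t)$ almost everywhere. It is convex.

Suppose that $\lambda_n\to\lambda<\psi_c$ and $\theta_n\in S(\lambda_n)$. A subsequence converges weakly in $L^2$ to some $\theta$. This limit is a selection because the selections form a closed convex set. Since $\alpha^{\lambda_n}\to\alpha^\lambda$ uniformly and the expression maximized in (20) is linear in $\theta$, we have $\theta\in S(\lambda)$.

On a common neighborhood of time 1, $c_n\alpha^{\lambda_n}\le r_n$. The means in (26) are therefore uniformly bounded and locally equi-Lipschitz. Every limit of them solves (26) for $(\lambda,\theta)$, and that solution is unique. Hence $F_n\to F$ and $R_n=\lambda_nF_n-\Lambda(\lambda_n)\to R$ along the subsequence, where $F$ and $R$ belong to $(\lambda,\theta)$.

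***Step 3. Meeting the constraint.*** An optimal bridge at $\psi$ satisfies

$$\varepsilon F-\frac{R-\kappa}{\psi}=k(\psi)\ge k(\psi_0)\ge\varepsilon F-\frac{R-\kappa}{\psi_0}.$$

Thus $R\ge\kappa$ if $\psi>\psi_0$, and $R\le\kappa$ if $\psi<\psi_0$. By Step 2, $S(\varepsilon\psi_0)$ contains one selection with $R\ge\kappa$ and one with $R\le\kappa$. Again by Step 2, $R$ is continuous on the segment joining them, so it takes the value $\kappa$.

Finally, (15) gives $\kappa/\psi_c\le\overline F(\kappa)\le H_\psi(0,0)+\kappa/\psi$ for every $\psi\in(0,\psi_c)$. This yields the limit. □

***Proof of Proposition 3***

For $\psi\ge\psi_c$, the value is infinite, and Lemma 1 shows that no admissible model attains it. Let $0<\psi<\psi_c$, $\alpha=\alpha^\psi$, and $g_\psi=\frac12hc\alpha^2$. By Proposition 1(b) and (c), a Novikov model attains the value exactly when

$$\mathbb E_{\mathbb P}\Big[\exp\Big(\int_0^1g_\psi X\,\mathrm dt\Big)\Big]<\infty. \tag{30}$$

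By (23), $\alpha_t\le C(1-t)$ near time 1, uniformly in $\psi$. Thus $g_\psi$ is a bounded positive forcing. It increases with $\psi$ and is $L^1$-continuous in $\psi\in[0,\psi_c)$.

***Step 1. Reduction to (22).*** If (22) has a global solution $D$ for the forcing $g_\psi$, then Itô's formula shows that

$$\exp\Big(D_tX_t+\int_t^1aD+\int_0^tg_\psi X\Big)$$

is a positive local $\mathbb P$-martingale. Fatou's lemma gives (30).

If there is no global solution, apply Proposition 1(d) with weight $g_\psi$ and ambiguity aversion 1. It shows that $\mathbb E_{\mathbb Q}\int g_\psi X-R(\mathbb Q)$ is unbounded above over Novikov models. By Jensen's inequality, this quantity is at most the logarithm of the expectation in (30). Hence (30) fails.

By Lemma 2(b) and (c), condition (30) therefore holds exactly for $\psi<\psi_N$, where $0<\psi_N\le\psi_c$ does not depend on $x$.

***Step 2. Strict inequality.*** For $0<\psi<\psi_N$, the ratio $y=D/\alpha>0$ satisfies

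$$-\dot y=\frac12hc\alpha\,(y^2-y+1)-\frac{\psi y}{\alpha}.$$

Divide by $y^2-y+1\ge y$ and integrate over $[0,T]$, with $T$ from Lemma 2(d):

$$\frac12\int_0^Thc\alpha\,\mathrm dt\le\int_0^\infty\frac{\mathrm dy}{y^2-y+1}+\psi\int_0^T\frac{\mathrm dt}{\alpha}.$$

If $\psi_N=\psi_c$, the left side diverges as $\psi\uparrow\psi_c$. The right side stays bounded, because $\alpha$ is positive on $[0,T]$ and increases with $\psi$. Hence $\psi_N<\psi_c$. □

***Proof of Proposition 4***

The maximum in (11) is attained at $\sigma=\bar\sigma$. With $z=\bar\sigma^2\psi(1-t)/2$ and $p=\bar\sigma^2\psi A/2$, equation (11) becomes

$$p'=1+\frac1z\max_{\underline r\le r\le\bar r}r\,p(p-1),\qquad p(0)=0, \tag{31}$$

which does not involve $\psi$.

***Step 1. Explicit solution.*** We use the recurrence relations, Wronskian, and interlacing of zeros of Bessel functions [21]. Fix $r$, let $\xi=2\sqrt{rz}$, and let $U_\nu$ be a combination of $J_\nu$ and $Y_\nu$ with coefficients independent of $\nu$. The ratio $q=U_{r+1}/U_r$ satisfies

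$$\frac{\mathrm dq}{\mathrm d\xi}=1-\frac{2r+1}{\xi}q+q^2.$$

Consequently,

$$p=\frac{\xi}{2r}\frac{U_{r+1}(\xi)}{U_r(\xi)}=1-\frac{\xi}{2r}\frac{U_{r-1}(\xi)}{U_r(\xi)} \tag{32}$$

solves $p'=1+rp(p-1)/z$.

First take $r=\underline r$ and $U=J$. Then $p(0)=0$. Since $j_{r-1}<j_r<j_{r+1}$, we have $0<p<1$ until $z_s=j_{\underline r-1}^2/(4\underline r)$, where $p=1$. On this interval, $\underline r$ attains the maximum in (31).

For $z\ge z_s$, take $r=\bar r$ and $U=\mathcal C$. Now $z_s$ corresponds to $\xi_s$. Since $\mathcal C_{\bar r-1}(\xi_s)=0$ and $\mathcal C_{\bar r}(\xi_s)=2/(\pi\xi_s)$, formula (32) again gives $p(z_s)=1$. Both one-sided derivatives at $z_s$ equal 1. Afterward $p'\ge1$, so $p>1$ and $\bar r$ attains the maximum.

The zeros of $\mathcal C_{\bar r}$ are simple, so $p$ blows up at $z_c=\xi_c^2/(4\bar r)$. By uniqueness, (11) has a global solution exactly when $\bar\sigma^2\psi/2<z_c$. Proposition 1 gives (17) and (18). If $\underline r=\bar r=r$, then $\mathcal C$ is a nonzero multiple of $J$, and $\xi_c=j_r$.

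***Step 2. Comparison with constant parameters.*** Let $\underline r<\bar r$. Fix $r\in[\underline r,\bar r]$, and let $p_r$ be the solution for the known parameters $(r,\bar\sigma)$. That problem has fewer admissible models. Its threshold is therefore at least $\psi_c$, and comparing the coefficients of $x$ in (12) gives $p_r\le p$ on $(0,z_c)$.

Suppose that $p_r$ also blows up at $z_c$. The angles $\vartheta=\arctan p$ and $\vartheta_r=\arctan p_r$ satisfy $\vartheta'=\Gamma(z,\vartheta)$ and $\vartheta_r'\le\Gamma(z,\vartheta_r)$, where

$$\Gamma(z,\vartheta)=\cos^2\vartheta+\frac1z\max_{\underline r\le\rho\le\bar r}\rho\sin\vartheta\,(\sin\vartheta-\cos\vartheta).$$

For each $z_0>0$, this function is Lipschitz in $\vartheta$, uniformly for $z\in[z_0,z_c]$. Hence $\eta=\vartheta-\vartheta_r\ge0$ satisfies $\eta'\ge-C\eta$ on $[z_0,z_c)$. Since $\eta\to0$ at $z_c$, it vanishes identically.

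Then $r$ attains the maximum in (31) both where $0<p<1$ and where $p>1$, which is impossible. Thus $j_r^2/(2r\bar\sigma^2)>\psi_c$ for each $r$. This quantity is continuous in $r$ and increases when $\bar\sigma$ is replaced by a smaller value, so the claim about the minimum follows. □
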